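# The Treewidth Cost of Making an Approximate Junction Tree Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

In an $\varepsilon$-junction tree, the conditional mutual information across every separator is at most $\varepsilon$. We ask whether a distribution with such a tree is close, on all marginals of a fixed size, to one that factors exactly, with an error independent of the number of variables. For fixed treewidth $k$ and fixed domain size, we show that it is, but that the treewidth must in general grow. Treewidth $1$ suffices for $k=1$, treewidth $4k+3$ suffices when the junction tree is a path, and $O(k^2)$ always suffices. No hidden variables are used. Conversely, for every $k\ge2$ there are path examples, with domain size depending on $k$, that need treewidth at least $\max\{k+1,\lfloor(3k-1)/2\rfloor\}$ however small $\varepsilon$ is.

## 1 Introduction

A learned graphical model is often used for small queries, such as the probability of one fault given a few alarms. Junction trees of low treewidth answer these queries efficiently. Since data rarely satisfy conditional independencies exactly, Chechetka and Guestrin [4] aim to learn an **$\varepsilon$-junction tree**, in which each independence holds up to $\varepsilon$. They justify this target by a bound from [10]: projecting the distribution on such a tree costs at most $n\varepsilon$ in KL divergence, where $n$ is the number of variables.

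This bound is uninformative when $\varepsilon\gg1/n$, and the projection can then fail even on two variables. Let $x_1,\dots,x_n$ be independent, slightly noisy copies of one uniform hidden bit. The path $x_1-\dots-x_n$ is an $\varepsilon$-junction tree with $\varepsilon$ the entropy of the noise. For large $n$ its projection makes $x_1$ and $x_n$ almost independent, although they almost always agree.

In this example another model, which copies the bit without noise, answers every small query well. Is there always such a model, and what treewidth does it need? For fixed $k$ and domain size, our contributions are:

- An exactly factoring model on the original variables, with error $O(\varepsilon^c)$ on all marginals of any fixed size and treewidth below $6(k+1)^2$ (Theorem 11). The error does not depend on $n$. The treewidth depends on neither the domain size nor the accuracy.
- Better treewidth bounds in two cases: $1$ when $k=1$, and $4k+3$ for paths (Theorems 8 and 9).
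- A lower bound of about $3k/2$, and always more than $k$, for every $k\ge2$ and a suitable domain size (Theorem 12). It holds against every junction tree on the same variables.

## 2 Approximate junction trees

Let $V$ consist of $n$ variables, each with $R\ge2$ values. A **junction tree** $(T,\mathbb C)$ assigns a clique $C_t\subseteq V$ to every node of a tree $T$, so that the nodes containing any given variable form a nonempty connected set. Its **treewidth** is $\max_t|C_t|-1$. The **separator** of an edge is the intersection of its two cliques. The **sides** of the edge are the unions of the cliques in the two components left by deleting it. We call the cliques of a second junction tree **bags**.

**Definition 1.** $(T,\mathbb C)$ *is an* **$\varepsilon$-junction tree** *for $P$ if the two sides of every edge have mutual information at most $\varepsilon$ given the separator. When $\varepsilon=0$, $P$* **factors** *according to the tree.*

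Factoring is equivalent to being a product of nonnegative functions of the cliques. We use natural logarithms, take $0<\varepsilon\le1$, and write $\|\cdot\|$ for the entrywise $\ell_1$ norm. Accuracy is measured as in [2, 3].

**Definition 2.** $d_q(P,Q)=\max_{|A|\le q}\|P(A)-Q(A)\|$.

A kernel $M$ with input $U$ is **$\gamma$-accurate** if $\|P(U)M(A\mid U)-P(U,A)\|=O(\gamma)$ for every set $A$ of its output variables. The constant may depend on $|A|$, but never on $n$ or $\varepsilon$.

In an $\varepsilon$-junction tree, the chain rule gives

$$I(A,B\mid D)\le\varepsilon\quad\text{if $A,B$ lie on opposite sides of a separator contained in $D$.}\tag{1}$$

A bounded number of accurate steps can be composed.

**Lemma 3.** *Let $Z_1,\dots,Z_l$ be random tuples, and let $U_i$ be a subtuple of $Z_{<i}$ with $I(Z_i,Z_{<i}\mid U_i)\le\varepsilon$ under $P$. Suppose $Q$ draws each $Z_i$ in turn from a kernel $M_i(\cdot\mid U_i)$ with $\|P(U_i)M_i-P(U_i,Z_i)\|\le\gamma$. Then the two joint laws differ by at most $l(\gamma+\sqrt{2\varepsilon})$.*

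*Proof.* By Pinsker's inequality, $P(Z_{\le i})$ is within $\sqrt{2\varepsilon}+\gamma$ of $P(Z_{<i})M_i$. Applying a kernel does not increase distances, so induction on $i$ finishes the proof. ∎

The condition on $M_i$ holds, in particular, if the laws of $(U_i,Z_i)$ under $P$ and $Q$ are within $\gamma/2$.

## 3 Correcting one branch

We first consider a sequence $X_0,X_1,\dots$ of any finite length, in which each $X_t$ has at most $N$ values. In this section, constants depend only on $N$. Write $P_t$ for the law of $X_t$, $P_{st}$ for the joint probability matrix of $(X_s,X_t)$, and $K_{st}$ for the conditional kernel. Assume

$$\|P_{st}K_{tu}-P_{su}\|\le\eta\qquad(s\le t\le u).\tag{2}$$

This holds with $\eta=\sqrt{2\varepsilon}$ if every $I(X_s,X_u\mid X_t)$ is at most $\varepsilon$.

We seek kernels $A_t$ from time $t-1$ to time $t$. They must be **causal**: $A_t$ depends only on $N$, $\eta$ and the law of $X_0,\dots,X_t$. Causality will let the branches of a tree agree on their common part. Put

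$$A_{st}=A_{s+1}\cdots A_t,\qquad \operatorname{err}(s,t)=\|\operatorname{diag}(P_s)A_{st}-P_{st}\|.$$

Comparing with $P_{st}A_{tu}$ and then with $P_{st}K_{tu}$ gives

$$\operatorname{err}(s,u)\le\operatorname{err}(s,t)+\operatorname{err}(t,u)+\eta.\tag{3}$$

We use induction on approximate rank. Let $\sigma_i$ denote the $i$th largest singular value, taken to be zero beyond the size of the matrix. An **$(r,\gamma)$-rule** is a causal procedure that starts at any time $a$ and outputs kernels with $\operatorname{err}(s,t)=O(\gamma)$ for as long as it runs. It may halt at a time $b>a$ only if $\sigma_{r+1}(P_{ab})\le\gamma$.

### 3.1 Conserving slow information

Small errors accumulate in quantities that $P$ remembers for a long time. We describe these quantities by **labelings** $\varphi_t$, which map the values of $X_t$ to $\{1,\dots,r\}$. Let $\mu_t^z$ be the law of $X_t$ given $\varphi_t(X_t)=z$, and let $C_0$ be a sufficiently large constant. An interval of rank $r$ that remembers $r$ labels remembers nothing else:

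**Lemma 4.** *Suppose $\sigma_{r+1}(P_{st})\le\kappa$, $\Pr[\varphi_s(X_s)\ne\varphi_t(X_t)]\le\kappa$, and $p_z=\Pr[\varphi_s(X_s)=z]\ge C_0\kappa$ for all $z$. Then $\|P_{st}-\sum_zp_z\,\mu_s^z\otimes\mu_t^z\|=O(\kappa)$.*

*Proof.* Delete the entries whose labels disagree. The result has $r$ diagonal blocks and $\sigma_{r+1}\le2\kappa$. A block of mass $p$ has $p/N\le\sigma_1\le p$, so every block has $\sigma_1>2\kappa$. Hence every block has $\sigma_2\le2\kappa$.

Let $J$ be a block with mass $p$, row sums $a$ and column sums $b$. Each entry of $pJ-a\otimes b$ is a sum of at most $N^2$ signed $2\times2$ minors, each of size at most $\sigma_1\sigma_2\le2p\kappa$. Thus $J$ is within $O(\kappa)$ of $a\otimes b/p$, which is within $O(\kappa)$ of $p_z\mu_s^z\otimes\mu_t^z$. ∎

Labels that are nearly conserved can be conserved exactly, for any length of time.

**Lemma 5.** *Suppose we have an $(r,\kappa)$-rule with $\eta\le\kappa$, a start time $c$, a causally determined end time $d>c$, and causally determined labelings for $c\le t<d$. Suppose each label has probability at least $C_0\kappa$ at each time, and the labels at any two times disagree with probability at most $\kappa$. Then there are causal kernels with $\operatorname{err}=O(\kappa)$ throughout $[c,d]$ and*

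$$\mu_c^zA_{cd}=\mu_c^zK_{cd}\quad\text{for all }z.$$

*If $d$ is never reached, the error bound holds to the end of the sequence.*

*Proof.* Restart the rule whenever it halts, and cut the last run at $d$. This divides time into blocks. Let $p$ be the law of $\varphi_c(X_c)$.

*One block $[u,v]$.* Draw $Z\sim p$ and $Y_u\sim\mu_u^Z$, and evolve $Y$ by the rule's kernels. The law of $(Y_s,Y_t)$ is within $O(\kappa)$ of $P_{st}$. The law of $(Z,Y_t)$ is within $O(\kappa)$ of that of $(\varphi_c(X_c),X_t)$.

Put $\psi_u=\varphi_u$. For $u<t<v$, let $\psi_t(y)$ be the most likely value of $Z$ given $Y_t=y$. This guess is at least as good as $\varphi_t$, so it errs with probability $O(\kappa)$. In particular, $\psi_t$ takes every label as a value.

Let $j=v-1$. Suppose $\psi_t(Y_t)$ is not constant on $[u,j]$, and let $i$ be the last time at which it differs from $\psi_j(Y_j)$. Given $Y_i,\dots,Y_j$, the law of $Z$ depends only on $Y_i$. The label $\psi_j(Y_j)$ differs from the chosen mode of this law, so it has probability at most $1/2$. Summing over $i$,

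$$\Pr[\psi_t(Y_t)\text{ is not constant on }[u,j]]\le2\Pr[Z\ne\psi_j(Y_j)]=O(\kappa).$$

At each time before $v$, redirect every transition that changes the $\psi$-label to a fixed value with the old label. This changes the whole trajectory with probability $O(\kappa)$, and makes $Z$ a function of $Y_{v-1}$.

Set the target $\nu^z=\mu_v^z$ if $v<d$, and $\nu^z=\mu_c^zK_{cd}$ if $v=d$. On average over $z\sim p$, the law of $Y_v$ given $Z=z$ is within $O(\kappa)$ of $\nu^z$. Follow the last transition by a maximal coupling to $\nu^Z$. The result is a kernel from $Y_{v-1}$, because $Y_{v-1}$ determines $Z$.

The new kernels are causal and satisfy $\mu_u^zA_{uv}=\nu^z$. All pair laws have moved by $O(\kappa)$, so $\operatorname{err}=O(\kappa)$ inside the block. Composing the blocks gives the claimed identity.

*Many blocks.* Let $[u,v]$ be a block and let $v'$ be a block boundary with $v\le v'<d$. By Lemma 4 and (2), up to errors $O(\kappa)$,

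$$\operatorname{diag}(P_u)A_{uv'}\approx\sum_zp_z\,\mu_u^z\otimes\mu_{v'}^z,\qquad P_{uv'}\approx\sum_zp_z\,\mu_u^z\otimes(\mu_v^zK_{vv'}).$$

The right sides differ by $O(\kappa)$, since the labels at $v$ and $v'$ disagree with probability at most $\kappa$. Any interval splits into at most one interval of this form and two that lie inside blocks. Now apply (3). ∎

### 3.2 Lowering the rank

Labels cannot stay fixed forever, since $P$ may change them slowly. We postpone these changes and apply them in batches. Each batch causes an error much smaller than the information that $P$ loses in it.

**Lemma 6.** *Let $r\ge2$, let $\gamma$ be below a suitable constant, and let $\eta\le\gamma^8$. An $(r,\gamma^8)$-rule yields an $(r-1,\gamma)$-rule.*

*Proof.* Starting at $a$, output $K_{a,a+1}$ and then work in rounds. When a round is due to start at time $b$, halt if $\sigma_r(P_{ab})\le\gamma$.

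*Labels.* Otherwise, let $\pi_t(x)$ be the law of $X_a$ given $X_t=x$, and put

$$\Phi(t)=\mathbb E\|\pi_t(X_t)\|_2^2\in[0,1],\qquad\tau=\gamma/(2N).$$

Link two values of $X_b$ if their vectors $\pi_b$ are at Euclidean distance less than $\tau$. At least $r$ of the connected components have probability at least $\tau$. If not, delete the columns of $P_{ab}$ in the lighter components, and use one representative vector $\pi_b$ in each remaining component. This gives a matrix of rank below $r$ within Frobenius distance $2N\tau=\gamma$, a contradiction.

Group the components into $r$ labels $\varphi_b$, each of probability at least $\tau$. For $t>b$, let $\varphi_t$ be the best guess of $\varphi_b(X_b)$ from $X_t$, and let $\kappa_t$ be its error probability.

Write $\tilde\pi=\mathbb E[\pi_b(X_b)\mid X_t]$. By (2), $\mathbb E\|\tilde\pi-\pi_t(X_t)\|\le\eta$. Guessing the label of the vector $\pi_b(x)$ nearest to $\tilde\pi$ fails only if $\|\pi_b(X_b)-\tilde\pi\|_2\ge\tau/2$. Therefore

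$$\kappa_t\tau^2/4\le\mathbb E\|\pi_b(X_b)-\tilde\pi\|_2^2=\Phi(b)-\mathbb E\|\tilde\pi\|_2^2\le\Phi(b)-\Phi(t)+2\eta.\tag{4}$$

*A round.* Run the given rule once, from $b$ until it halts at $c$. If $\kappa_c>\gamma^5$, the round is **short** and ends at $c$. Otherwise it is **long** and ends at the first $d>c$ with $\kappa_d>\gamma^2$. In that case use Lemma 5 on $[c,d]$ with $\kappa=2\gamma^2$. All errors inside a round, finished or not, are $O(\gamma^2)$.

A short round has $\operatorname{err}(b,c)=O(\gamma^8)$. In a long round, Lemma 4 puts both $P_{bc}$ and $\operatorname{diag}(P_b)A_{bc}$ within $O(\gamma^5)$ of $\sum_zp_z\mu_b^z\otimes\mu_c^z$. The kernels $A_{cd}$ and $K_{cd}$ act identically on this matrix, so $\operatorname{err}(b,d)=O(\gamma^5)$.

By (4), a finished short round lowers $\Phi$ by $\Omega(\gamma^7)$, and a finished long round lowers it by $\Omega(\gamma^4)$. So (3) bounds the error between any two times by

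$$O(\gamma^{-7}\gamma^8+\gamma^{-4}\gamma^5+\gamma^2)=O(\gamma).\qquad∎$$

**Proposition 7.** *Under (2), there are causal kernels with $\operatorname{err}(s,t)=O(\eta^{8^{1-N}})$ for all $s\le t$.*

*Proof.* Let $\gamma=\eta^{8^{1-N}}$. We may assume that $\gamma$ is small, since errors never exceed 2. Taking one true step and halting is an $(N,\eta)$-rule. Repeated use of Lemma 6 gives a $(1,\gamma)$-rule. Apply Lemma 5 with a single label and no end time. ∎

## 4 Building exact junction trees

Proposition 7 cannot simply be applied to the values of successive cliques. Its kernels may change any coordinate, whereas a variable shared by two cliques has only one value. This is what costs treewidth.

### 4.1 Treewidth one and paths

**Theorem 8.** *If $P$ has an $\varepsilon$-junction tree of treewidth 1, then some $Q$ factoring with treewidth 1 has $d_q(P,Q)\le C\varepsilon^c$ for all $q$. Here $c=c(R)>0$ and $C=C(R,q)$.*

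*Proof.* Merge equal cliques, and extend the forest of two-element cliques to a spanning tree $G$ on $V$. Suppose $z$ lies strictly between $x$ and $y$ in $G$. Then some separator contained in $\{z\}$ has $x$ and $y$ on opposite sides, since otherwise the separators between them would trace a walk in $G$ avoiding $z$. By (1), $I(x,y\mid D)\le\varepsilon$ whenever $z\in D$.

Root $G$ and apply Proposition 7 along every branch. By causality each edge receives a single kernel. These kernels and the true law of the root define $Q$.

Given a query, add the root and all lowest common ancestors, and list the resulting variables in depth-first order. Given its nearest listed ancestor, each has information $O(q\varepsilon)$ with the earlier ones, by the chain rule. Lemma 3 applies. ∎

**Theorem 9.** *If $P$ has an $\varepsilon$-junction tree of treewidth $k$ whose tree is a path, then some $Q$ factoring with treewidth at most $4k+3$ has $d_q(P,Q)\le C\varepsilon^c$ for all $q$. Here $c=c(k,R)>0$ and $C=C(k,R,q)$.*

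*Proof.* For nodes $a<b$, call a variable *interior* if it occurs between them but not in $C_a\cup C_b$. We construct a kernel from $C_a\cup C_b$ to the interior variables, accurate to a power of $\varepsilon$. It will be a product over a junction tree with bags of size at most $4(k+1)$, one of which contains $C_a\cup C_b$. Adding an empty clique at each end of the path then proves the theorem.

We use induction on the largest number of interior variables in a clique. If it is zero there is nothing to draw. Otherwise put $t_0=a$, and let $t_{i+1}$ be the first node after $t_i$ that shares no interior variable with it, stopping at $b$. The interior parts of the $C_{t_i}$ are disjoint.

For each value of $C_a\cup C_b$ of probability at least $\sqrt\varepsilon$, the bounds (1) hold conditionally with $\sqrt\varepsilon$ in place of $\varepsilon$. Draw these disjoint parts by applying Proposition 7 to the conditional law. The other values have total probability $O(\sqrt\varepsilon)$, and for them we draw uniformly. This uses the bags $C_a\cup C_b\cup C_{t_i}\cup C_{t_{i+1}}$.

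Every clique strictly between $t_i$ and $t_{i+1}$ has fewer variables interior to $(t_i,t_{i+1})$ than to $(a,b)$. Fill that interval by induction, conditioning only on $C_{t_i}\cup C_{t_{i+1}}$, and attach its junction tree to the corresponding bag.

A query involves at most $q$ intervals. Apply Lemma 3 to their endpoints in order, and then to the queried variables inside them. By two uses of (1), an interval has information at most $2\varepsilon$ with the outside given its endpoints. ∎

### 4.2 Arbitrary junction trees

In a branching tree, many branches share a variable and may need different corrections to it. Each branch must therefore remember its own correction, and it has only observed variables in which to do so. We use the following dichotomy. If some assignment to nearby variables is very unlikely, it can announce that a correction has been written down. If none is, then the branch forgets its past, including its past errors.

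The induction requires one structure to serve several distributions.

**Proposition 10.** *Fix $m,R,L$. There is $c>0$ with the following property. Let $(T,\mathbb C)$ have cliques of size at most $m$ and be an $\varepsilon$-junction tree for each of at most $L$ distributions. Then there is one junction tree, with bags of size at most $6m^2$ and with every $C_t$ inside a bag, according to which an $\varepsilon^c$-accurate approximation of each distribution factors.*

*Proof.* We use induction on $m$, the case $m=0$ being empty. Constants may depend on $m,R,L$. Root $T$ and merge every clique contained in its parent into that parent. The separator $S_t$ above $t$ now has at most $m-1$ variables. Take $S_t=\emptyset$ at the root. A variable *belongs* to the highest node containing it.

**Step 1: pieces.** Call the root a *cut*. The cuts following a cut $t$ are its highest proper descendants $t'$ with $S_{t'}\cap C_t=\emptyset$. Deleting the edges above the cuts divides $T$ into *pieces*. The variables of $S_{t'}$ belong to the piece of $t$, so the separators of the cuts along a branch are disjoint.

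Each clique in the piece of $t$ has at most $m-1$ variables outside $C_t$. Condition each distribution on each value of $C_t$ of probability at least $\sqrt\varepsilon$. By (1), the piece with $C_t$ removed is a $\sqrt\varepsilon$-junction tree for these at most $LR^m$ laws. Apply the induction hypothesis to them, and add $C_t$ to all the resulting bags.

For each $P$, define the *piece kernel* as follows. Given $S_t$, draw the rest of $C_t$ from $P$. Then draw the remaining variables from the inductive model, or uniformly if the value of $C_t$ was omitted. This kernel is $\gamma$-accurate for $\gamma=\varepsilon^{c'}$, with some $0<c'\le1/2$.

**Step 2: bands.** Measure depth by counting cuts. The cuts whose depth is divisible by $5m$ are *heads*, and they form a tree. The *band* of a head $v$ consists of the pieces at depths $0,\dots,5m-1$ below it. Composing their kernels gives a kernel $M_v$ with input $S_v$. It is $\gamma$-accurate by Lemma 3, since a query and its ancestors in the band involve boundedly many pieces. For a child head $u$, let $M_{vu}$ be the marginal of $M_v$ on $S_u$.

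Apply Proposition 7 to the separators of the heads along every branch. After decreasing $c'$, this gives a kernel $A_u$ into each non-root head, with all errors $O(\gamma)$. Put $\theta=\sqrt\gamma$.

Let $u_1,\dots,u_4$ be the first four cuts after $v$ on the way to a child head $u$. Say that $u$ **mixes** for $P$ if one of the matrices $S_{u_1}\to S_{u_2}$ and $S_{u_3}\to S_{u_4}$ given by the piece kernels has all entries at least $\theta$. Otherwise choose an entry below $\theta$ in each. Together they form a **rare assignment** to the four separators, which $M_v$ produces with probability below $\theta^2=\gamma$ from every input.

**Step 3: registers.** Keep an ordered list of the distributions at each head, starting with any order at the root. On passing to a child $u$, move those for which $u$ mixes to the back, preserving relative order.

At a head $v$ with children, give each child a binary vector in list order, with a 1 wherever it does not mix. Let $v^*$ be a child whose vector is lexicographically largest. Let $F_v$ be the union of its four separators. Form $G_v$ by taking one variable of $C_t\setminus S_t$ for each cut $t$ at depths $4,\dots,5m-2$ on the way to $v^*$. Then

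$$|F_v|\le4(m-1),\qquad|G_v|=5(m-1).$$

The **register** $F_v\cup G_v$ is the same for all the distributions, and it meets no separator of a head. A head without children has an empty register.

Now fix $P$. A non-root head $u$ is **corrected** if it has children and neither $u$ nor $u^*$ mixes. We claim that

$$\text{a stretch of a branch with no mixing head has at most $L$ uncorrected non-root heads.}\tag{5}$$

Let $u$ be such a head, other than the last head of the stretch, and let $u'$ follow it. Then $u^*$ mixes for $P$ and $u'$ does not. By lexicographic maximality, $u'$ mixes for some distribution ahead of $P$, which therefore moves behind $P$. Nothing overtakes $P$ during the stretch, so this happens at most $L-1$ times. This proves (5).

**Step 4: the model.** Each head has a state $E_v=(\ell_v,s_v)$. Here $s_v$ is the actual value of $S_v$, and $\ell_v$ is the value we want the band to use. The state of the root is trivial. Given $E_v$:

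1. Draft the band by running its piece kernels from the input $\ell_v$.
2. If $v$ is corrected, pause after depths $0,\dots,3$. Raise a **flag** if $\ell_v\ne s_v$ or if the draft of $F_v$ is the rare assignment of $v^*$. Under a flag, draw each piece that has a variable of $G_v$ conditionally on that variable taking its most likely value given the input of the piece.
3. Output the draft. Under a flag, overwrite $F_v$ with the rare assignment, and overwrite $G_v$ with $\ell_v$ and the draft of $F_v$, padded with a fixed symbol.
4. For an uncorrected child $u$, set $\ell_u=s_u$. For a corrected child, draw $\ell_u$ given $(E_v,s_u)$ from a maximal coupling between the law of $s_u$ given $E_v$ and $A_u(\ell_v,\cdot)$.

Let $Q$ be the law of the output, and put $H_v=S_v\cup F_v\cup G_v$. The output on $H_v$ determines the flag, $\ell_v$ and the draft of $F_v$. The draft of an overwritten variable of $G_v$ is a function of the input of its piece. So the output determines all drafts and states.

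Consequently the probability of an output is a product of three kinds of factors:

- factors of piece kernels, each depending on $H_v$ and one bag from Step 1;
- indicators that $H_v$ holds a valid encoding;
- coupling probabilities, each depending on $H_v\cup H_u$.

Join the junction trees of adjacent pieces at bags containing their common separator. Add $H_v$ to all bags of its band, and insert the bag $H_v\cup H_u$ between adjacent bands. The result is a junction tree according to which $Q$ factors. Since $|H_v|\le10(m-1)$, its bags have size at most

$$\max\{6(m-1)^2+m+10(m-1),\ 20(m-1)\}\le6m^2.$$

**Step 5: accuracy along a branch.** Let $M^\flat_{vu}$ be the version of $M_{vu}$ in which the conditioning of item 2 is always applied, and put $\alpha=R^{-5m}$. Each conditioning event has probability at least $1/R$. Hence both $M_{vu}(\ell_v,\cdot)$ and the law of $s_u$ given $E_v$ are entrywise at least $\alpha M^\flat_{vu}(\ell_v,\cdot)$. This has two consequences.

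First, these two laws are at total variation distance at most $1-\alpha$. When $\ell_v=s_v$, the distance is at most $\gamma$, because a flag then requires the rare assignment.

Second, if $u$ mixes, all rows of $M^\flat_{vu}$ dominate $\theta$ times one fixed distribution. Such a $u$ is uncorrected, so the transition $E_v\to E_u$ contracts vectors of sum zero by a factor $1-\alpha\theta$.

Consider a reference process that drafts bands in the same way but uses the coupling of item 4 at *every* head. Along a branch, its values $\ell_v$ form the Markov chain with kernels $A_u$. Their pair laws are therefore within $O(\gamma)$ of those of the separators under $P$. Both $A_u$ and $M_{vu}$ are $\gamma$-accurate, so the first consequence gives

$$\Pr[\ell_u\ne s_u]\le(1-\alpha)\Pr[\ell_v\ne s_v]+O(\gamma).$$

Thus $\Pr[\ell_u\ne s_u]=O(\gamma)$ at every head of the reference process.

Fix a head $v$ and a descendant $u$, and start from the reference law at $v$. Replace the reference transitions by the actual ones, one at a time from the bottom. At a corrected head nothing changes. At an uncorrected head $t$, the replacement resets $\ell_t$ to $s_t$, which changes the joint law of $(E_v,E_t)$ by $O(\gamma)$. This difference has zero row sums, so each later mixing head contracts it. By (5), the total change is at most

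$$O(\gamma)(L+1)\sum_{j\ge0}(1-\alpha\theta)^j=O(\theta).$$

Taking $v$ to be the root also bounds the difference in starting laws. Extend $P$ by declaring $\ell_v=s_v$. We have shown that the actual law of $(E_v,E_u)$ is within $O(\theta)$ of its law under $P$. In particular, each flag has probability $O(\theta)$.

**Step 6: accuracy of a query.** Mark the root, the heads of the bands to which the queried variables belong, and their lowest common ancestors. For a marked non-root $v$, let $v^-$ be the child of its nearest marked proper ancestor that leads to $v$. Visit the marked heads in depth-first order. At $v$, list two tuples:

- the state $E_v$, drawn from $E_{v^-}$;
- the queried variables of the band, together with the states of the children leading to marked heads, drawn from $E_v$.

For the first tuple, the joint law of input and output is correct to $O(\theta)$ by Step 5. The same holds for the second: except with probability $O(\theta)$, no flag is raised and the listed states have $\ell=s$, so the tuple agrees with a draw from the $\gamma$-accurate kernel $M_v$. Under $P$, each tuple satisfies the information bound of Lemma 3, by (1). There are $O(q)$ tuples, so Lemma 3 proves the proposition with $c=c'/2$. ∎

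Taking $L=1$ and $m=k+1$ gives our general result.

**Theorem 11.** *If $P$ has an $\varepsilon$-junction tree of treewidth $k$, then some $Q$ on the same variables factors with treewidth below $6(k+1)^2$ and has $d_q(P,Q)\le C\varepsilon^c$ for all $q$. Here $c=c(k,R)>0$ and $C=C(k,R,q)$.*

## 5 Extra treewidth is necessary

Suppose two bits occasionally flip together, but their new values are recorded one after the other. A half-finished flip is rare, so it contributes little mutual information. An exact model must nevertheless remember it, or the parity of the two bits will drift. We nest several such pairs at different time scales, so that all of them need memory at once.

**Theorem 12.** *Let $k\ge2$, $m=\max\{1,\lfloor(k-1)/2\rfloor\}$ and $R=m2^{k+2}$. There is $\delta=\delta(k)>0$ with the following property. For every $\varepsilon>0$, some $P$ has a path-shaped $\varepsilon$-junction tree of treewidth $k$, while every $Q$ on the same variables that factors with treewidth less than $k+m$ has $d_{2k+2}(P,Q)>\delta$.*

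*Proof.* Put $\beta=(m4^{k+1})^{-2k}$ and $\delta=\beta/20$. Choose $0<\rho\le\delta$ with binary entropy at most $\varepsilon$, and an integer $M\ge1+1/\rho$.

**The tree.** There are $k$ *lanes*: $x_1,y_1,\dots,x_m,y_m$ and $k-2m$ permanent lanes. Each starts with one current variable. An *update* of a lane creates a new variable, forms a clique from it and the $k$ current variables, and retires the old variable of that lane. Any sequence of updates gives a path of cliques of treewidth $k$.

Let $W_{m+1}$ be the empty sequence. Let $W_j$ consist of $2M$ alternating updates $x_j,y_j,\dots,x_j,y_j$, with a copy of $W_{j+1}$ in each of the $2M-1$ *gaps* between them. We use the sequence $W_1$. The *pair* of a gap of $W_j$ consists of the two variables current in lanes $x_j,y_j$ during that gap.

**The distribution.** Each variable has four fields.

- Its *tag* is an independent uniform bit.
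- Its $k$ *echoes* copy the tags of the variables current at its creation, each flipped independently with probability $1/4$. The initial variables are created in some order, with unused echoes uniform.
- Its *index* is independent and uniform in $\{1,\dots,m\}$. Let $J$ be the index of a fixed permanent variable, or $J=1$ if $k=2$.
- Its *signal* is an independent uniform bit, except at updates of lanes $x_J,y_J$. The $i$th update of each of these two lanes adds the same bit $f_i$, modulo 2, to the previous signal of the lane. The $f_i$ are independent with mean $\rho$.

At any separator, at most one $f_i$ has been used by just one lane. Given this bit and the separator, the two sides are independent. So the path is an $\varepsilon$-junction tree.

Suppose $Q$ factors with treewidth less than $k+m$ and $d_{2k+2}(P,Q)\le\delta$. After merging nested bags, its bags have size at most $k+m\le2k$, and its separators have size less than $k+m$.

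**Every clique lies in a bag.** Let $u,v$ share a clique, with $v$ created later, so that $v$ echoes $u$. If they share no bag, they are independent under $Q$ given some separator $S$ containing neither. Under $P$, some value of $S$ has probability at least $\beta$ jointly with either tag of $u$. Given this value, changing the tag changes the probability that the echo is 1 by $1/2$. Under $Q$ it changes nothing. But each conditional probability differs between $P$ and $Q$ by at most $2\delta/(\beta-\delta)<1/4$, a contradiction. Since pairwise intersecting subtrees of a tree have a common node, each clique lies in a bag.

Let the *spine* be the path in the tree of $Q$ from a bag containing the first clique to a bag containing the last. Call its bags and separators *stations*. Consecutive variables of a lane share a bag, so every station meets every lane. For the same reason:

> $(*)$ If a station contains exactly one variable of a lane, then, after removing the station, all earlier variables of that lane occur only in the component containing the start of the spine. All later ones occur only in the component containing its end.

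Call a gap of $W_j$ *seen* if some station meets lanes $x_j,y_j$ in exactly its pair.

**Every copy of $W_j$ has an unseen gap.** Otherwise, choose stations $U_1,\dots,U_l$ that see its $l=2M-1$ gaps. By $(*)$ they occur in this order on the spine, so their values form a Markov chain under $Q$. Each determines $J$. Let $\pi_i$ be the parity of the two signals of the $i$th pair.

Under $P$, every value of $U_i$ with $J=j$ has probability at least $\beta$, and $P[J=j,\ \pi_i\ne\pi_l]\le2\rho$. So for every such value,

$$Q[\pi_l\ne\pi_i\mid U_i]\le\frac{2\rho+\delta}{\beta-\delta}\le\frac12.$$

Stopping at the first change of parity gives

$$Q[J=j,\ \pi\text{ is not constant}]\le2\,Q[J=j,\ \pi_l\ne\pi_1]\le4\rho+2\delta.$$

Consecutive pairs differ in only one variable. So if the parity is constant, the signal in lane $x_j$ is constant too. Under $P$, however, the probability that $J=j$ and that this signal differs between the first and last pair is

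$$\frac{1-(1-2\rho)^{M-1}}{2m}>\frac{0.4}{m}>4\rho+3\delta.$$

This contradicts $d_{2k+2}(P,Q)\le\delta$.

**Counting.** Choose an unseen gap of $W_1$, then an unseen gap of the copy of $W_2$ inside it, and so on. The last gap lies between two consecutive cliques $C,C'$, and $C\cap C'$ contains all $m$ chosen pairs. Take bags containing $C$ and $C'$, and let $D,D'$ be the spine bags nearest to them.

If $D\ne D'$, a spine separator between them contains $C\cap C'$. As the gaps are unseen, it also contains a third variable from lanes $x_j,y_j$ for every $j$. Its size is at least $k+m$, which is too large.

Suppose $D=D'$. By $(*)$, a lane with just one variable in $D$ has no other variable in $C\cup C'$. Lanes $x_m$ and $y_m$ each have two variables in $C\cup C'$, so $D$ contains at least four of their variables. For $j<m$, it contains at least three variables of lanes $x_j,y_j$, since otherwise it would see the chosen gap. Hence $|D|\ge k+m+1$, which is again too large. ∎

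## 6 Relation to prior work and conclusions

Table 1 compares the guarantees. The closest work is [4, 10], whose bounds are in KL divergence and grow with $n$. Kim's consistency bound for approximately Markov marginals [9] also grows linearly with the number of sites. Kenig [8] studies when approximate independencies imply other approximate independencies, whereas we ask when they can all be made exact.

Learning for accuracy on small marginals is studied by Bresler and Karzand [3] and by Boix-Adserà, Bresler and Koehler [2]. The latter show that local errors can accumulate under Chow-Liu, as in our opening example, and avoid this for tree Ising models without external field. Their error is measured against a nearby exact model. We derive the existence of such a model from approximate independence alone.

| assumption | treewidth of result | error | reference |
|---|---|---|---|
| $\varepsilon$-junction tree, treewidth $k$ | $k$ | $n\varepsilon$ in KL | [4, 10] |
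| correlations within $\varepsilon$ of a zero-field Ising tree | $1$ | $O(\varepsilon)$ in $d_2$ | [2] |
| $\varepsilon$-junction tree, treewidth $1$ | $1$ | $O(\varepsilon^c)$ in $d_q$ | Theorem 8 |
| $\varepsilon$-junction path, treewidth $k$ | $\le4k+3$ | $O(\varepsilon^c)$ in $d_q$ | Theorem 9 |
| $\varepsilon$-junction tree, treewidth $k$ | $<6(k+1)^2$ | $O(\varepsilon^c)$ in $d_q$ | Theorem 11 |
| worst-case $\varepsilon$-junction path, $k\ge2$ | $<\max\{k+1,\lfloor(3k-1)/2\rfloor\}$ | $\Omega(1)$ in $d_{2k+2}$ | Theorem 12 |

Table 1: Exact models for approximately factoring distributions, for fixed $k$, $R$ and $q$.

Several devices in the proofs have precedents. The rank induction is modeled on Simon's factorization forests [11] and Colcombet's deterministic version for trees [5]. The conserved labels resemble Blackwell's decomposition of inhomogeneous chains [1]. The pieces adapt the layering of bounded-treewidth graphs [6], and the ordered list is a latest appearance record [7].

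We have shown that, for fixed domain size, an $\varepsilon$-junction tree guarantees a tractable model for small queries even when $\varepsilon$ does not shrink with $n$. Among treewidths $k\ge1$, only $k=1$ can always be preserved. Three limitations remain. For trees that are not paths, the required treewidth is located only between about $3k/2$ and $O(k^2)$. The exponent $c$ from our proof is very small, at best $8^{1-R}/2$ in Theorem 8 and smaller for larger $k$. Finally, the constructions start from a given $\varepsilon$-junction tree and do not address the cost of finding one.
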